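# The Max-Margin Bias of Continual Gradient Descent on Fresh Data: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear classification in which every stage draws a fresh sample from the current task and takes a fixed number of gradient descent (GD) steps on the logistic loss. For fixed datasets, Jung, Cho and Yun (2025) proved convergence to the joint max-margin direction, and they observed the same behavior experimentally with fresh samples. We determine how far this extends. Let $\eta$ be the step size, and let the input norms have tails of order $e^{-r^2/\tau}$. The worst-case lower limit of the cosine between the iterates and the joint max-margin solution is exactly
$$\min\Big\{1,\sqrt{2/(\eta\tau)}\Big\}.$$
Thus the bias is guaranteed if and only if $\eta\tau\le2$. For heavier tails, no step size is small enough. We give two tasks in $\mathbb R^3$, one with a Laplace feature, on which every small step size produces a bias towards the max-margin direction of a *single* task. That direction can be almost orthogonal to the joint one.

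## 1 Introduction

In continual learning, a model is trained on one task at a time, and training on a new task can undo earlier progress (McCloskey & Cohen, 1989). When tasks recur, one may hope that repetition alone recovers the classifier that joint training would find.

Jung et al. (2025) established this for jointly separable linear classification. Their algorithm, sequential GD, takes $K$ gradient steps on each task in turn. With a small step size and non-degenerate data, it converges in direction to the joint max-margin solution. This distinguishes it from the projection scheme of Evron et al. (2023), which can stop at a different separator.

Their theorems require each task to return with the *same finite dataset*. A recurring environment, however, usually brings new examples. Their Appendix C.2.4 tests this case by resampling at every stage from distributions with bounded support. The joint max-margin direction appears again, and the authors conclude that the phenomenon extends beyond repeated datasets. They also leave larger step sizes to future work.

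We show that these two extensions constrain each other, and we find the exact trade-off. Two features of the answer stand out.

- On a fixed dataset, full-batch GD on the logistic loss has the max-margin bias at every constant step size (Wu et al., 2023; 2024). On fresh data there is a critical step size. It depends only on the tails of the inputs, and not on the margin, the number of tasks, or $K$.
- Beyond Gaussian tails, the main conclusion of Jung et al. can reverse. Repetition then selects the solution of an individual task, even though the tasks are jointly separable with a positive margin.

### 1.1 Summary of Contributions

All results hold almost surely, under both cyclic and random task ordering.

- In Section 3.2, we prove that the cosine with the joint max-margin solution is asymptotically at least $\min\{1,\sqrt{2/(\eta\tau)}\}$ (Theorem 3.1). For bounded supports, this proves the observation of Jung et al. at every step size.
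- In Section 3.3, we construct tasks that come arbitrarily close to this bound, for every $\eta\tau>2$, every batch size and every $K$ (Theorem 3.2).
- In Section 4, we give the Laplace example, in which the bias fails at all small step sizes (Theorem 4.1).

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\angle(u,v)$ for the angle between two vectors, and $z_+=\max\{z,0\}$. In almost-sure statements, the constants in $O(\cdot)$ may depend on the sample path.

### 2.1 Continual Classification with Fresh Samples

We absorb each label into its input, so that $w$ classifies $x$ correctly when the *margin* $x^\top w$ is positive. A task is a probability distribution $\mathcal D_m$ on $\mathbb R^d$, where $m\in\{0,\dots,M-1\}$.

Stage $t=0,1,\dots$ presents task $m_t$. Under **cyclic ordering**, $m_t=t\bmod M$. Under **random ordering**, the $m_t$ are independent and uniform. The learner receives a batch of $n$ new independent samples $x_{t,1},\dots,x_{t,n}\sim\mathcal D_{m_t}$.

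### 2.2 Algorithm: Sequential Gradient Descent

Each stage takes $K$ steps of size $\eta$ on the loss $\sum_i\ln(1+e^{-x_{t,i}^\top w})$. With $g(z)=1/(1+e^z)$, the update is
$$w^{(t)}_{k+1}=w^{(t)}_k+\eta\sum_{i=1}^n g\big(x_{t,i}^\top w^{(t)}_k\big)\,x_{t,i},\qquad w^{(t+1)}_0=w^{(t)}_K .$$
We abbreviate $w_t=w_0^{(t)}$. The coefficient $\eta g(\cdot)$ is the **weight** of a sample in a step. We often use
$$\tfrac12\min\{1,e^{-z}\}\le g(z)\le\min\{1,e^{-z}\}.$$
With $n=K=1$ and random ordering, the algorithm is one-pass SGD on the mixture of the tasks. Our three theorems therefore apply to that algorithm too.

## 3 Jointly Separable Sub-Gaussian Tasks

### 3.1 Definitions and Assumptions

Let $\mathcal X$ be the union of the supports of the tasks.

**Assumption 3.1 (Joint Separability).** The set $\mathcal C=\{w: x^\top w\ge1\text{ for all }x\in\mathcal X\}$ is nonempty.

The **joint max-margin solution** $\hat w$ is the point of least norm in the closed convex set $\mathcal C$. It satisfies $\hat w^\top u\ge\|\hat w\|^2$ for all $u\in\mathcal C$.

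**Definition 3.2 (Tail Parameter).**
$$\tau=\inf\big\{c>0:\ \mathbb E_{x\sim\mathcal D_m}\,e^{\|x\|^2/c}<\infty\text{ for every }m\big\}.$$

Bounded inputs have $\tau=0$. Adding noise $\mathcal N(0,\Sigma)$ to bounded inputs gives $\tau=2\lambda_{\max}(\Sigma)$, and preserves separability when $\Sigma\hat w=0$.

### 3.2 Upper Bound: Implicit Bias up to a Critical Step Size

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\tau<\infty$. Fix any $\eta>0$, $n,K\ge1$, initial point, and either ordering. Put $\Lambda=\max\{1,\eta\tau/2\}$. Then, almost surely,*
$$\limsup_{t\to\infty}\Big\|\frac{w_t}{\ln t}-\Lambda\hat w\Big\|\le\sqrt{\Lambda(\Lambda-1)}\,\|\hat w\|,\qquad \liminf_{t\to\infty}\cos\angle(w_t,\hat w)\ge\frac1{\sqrt\Lambda}.$$
*In particular, $w_t/\ln t\to\hat w$ whenever $\eta\tau\le2$.*

The proof is in Appendix B.1. It needs no non-degeneracy condition and no density. For Gaussian noise, the sufficient condition reads $\eta\le1/\lambda_{\max}(\Sigma)$.

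The constant $2$ has a simple interpretation. By stage $t$, training has produced margins of about $\ln t$, and the largest sample seen has squared norm about $\tau\ln t$. A mistake on that sample changes its margin by about $\eta\tau\ln t$. When $\eta\tau>2$, this correction can overshoot far enough to cause a mistake on a mirror-image sample.

### 3.3 Lower Bound: The Worst-Case Angle

**Theorem 3.2.** *Fix $\eta>0$, $\tau\in(2/\eta,\infty)$, $n,K\ge1$, $\varepsilon>0$, and either ordering. There are two tasks that satisfy Assumption 3.1, have tail parameter $\tau$, and for which sequential GD from $w_0=0$ almost surely satisfies*
$$\liminf_{t\to\infty}\cos\angle(w_t,\hat w)\le\sqrt{\frac{2}{\eta\tau}}+\varepsilon .$$
*The dimension depends on $\varepsilon$ and $\eta\tau$. Dimension $3$ suffices to make this lower limit strictly smaller than $1$.*

The proof is in Appendix B.2. One task contains rare mirror-image pairs $\mu\pm rf$, where $f$ is a unit vector orthogonal to $\mu$ and $\hat w$. The other task is bounded. It is designed to bring $f^\top w$ to about $\eta r/2$ just before the pair first appears. The pair then flips this coordinate back and forth, and every flip adds about $\eta\mu$ to the classifier. A succession of such bursts turns the classifier towards $\mu$.

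Together, the two theorems show that for every $\eta,\tau,n,K$ the infimum of $\liminf_t\cos\angle(w_t,\hat w)$ over problems is $\min\{1,\sqrt{2/(\eta\tau)}\}$.

## 4 Beyond Sub-Gaussian Tasks

The distributions in Theorem 3.2 are tailored to the step size. With exponential tails, one standard distribution defeats all small step sizes.

Fix $L>0$. Let task $0$ be the single point $(1,0,1)$, and let task $1$ be the law of
$$(8,L,Z),\qquad Z\text{ having the Laplace density }\tfrac12e^{-|z|}.$$
Every separator of task $1$ has third coordinate zero. Hence $\hat w=(1,0,0)$, while the max-margin direction of task $1$ alone is $\mu=(8,L,0)$.

**Theorem 4.1.** *Run sequential GD on these tasks from $w_0=0$, with $n=1$, either ordering, and any $\eta>0$, $K\geq 1$ with $\eta K\le1/16$. Write $w_t=(a_t,b_t,v_t)$. Almost surely:*

1. *$b_t/a_t\to L/8$. In particular, $\limsup_t\cos\angle(w_t,\hat w)\le 8/\sqrt{64+L^2}$.*
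2. *For every $\varepsilon>0$, the inequality $\angle(w_t,\mu)\le\varepsilon$ holds for all but $O(\ln^2T)$ of the first $T$ stages.*

The proof is in Appendix C. Task $0$ pushes $v$ upwards until a rare sample of task $1$ is misclassified. That mistake throws $v$ far from zero, and repairing it takes many further updates along $\mu$. We show that task $0$ ends up supplying a vanishing fraction of the total weight.

**Remark on Replay.** The max-margin solution of a finite sample from these tasks tends to $\hat w$ as the sample grows: its norm is at most $\|\hat w\|$, and its limit points lie in $\mathcal C$. Replaying one large sample therefore gives nearly the right direction whenever Theorem 3.2 of Jung et al. applies. Drawing new samples forever does not.

## 5 Conclusion

On fresh data, the joint max-margin bias of sequential GD is guaranteed exactly when $\eta\tau\le2$. Above this threshold, the worst-case asymptotic angle is $\arccos\sqrt{2/(\eta\tau)}$. With exponential tails, a single task can determine the direction at arbitrarily small step sizes.

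**Future Works.** Theorem 3.2 is a worst-case statement, and we do not know whether exactly Gaussian noise can break the bias above the threshold. Theorem 4.1 is proved only for batch size one. Our results are asymptotic in $\ln t$ and do not estimate when the failures become visible.

## A Other Related Works

**Implicit Bias and Continual Classification.** The max-margin bias on a finite dataset is due to Soudry et al. (2018) for GD and to Nacson et al. (2019) for small-step SGD. Recent work treats mini-batch steepest descent (Li et al., 2026), large-step rates (Crawshaw & Liu, 2026), and continual learning in homogeneous networks (Schliserman et al., 2026), again on finite datasets.

Shamir (2021) shows that SGD attains a constant fraction of the optimal margin on most points. Wu et al. (2024) bound the population loss and error of one-pass SGD with arbitrary step size, for bounded inputs. These two results do not identify a limiting direction. We are not aware of an earlier step-size threshold or counterexample governed by the tails of the inputs.

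**Techniques.** Comparing the iterates with a logarithmically scaled separator follows Ji & Telgarsky (2018). Lengthening that comparator to absorb the squared gradient is the idea of Wu et al. (2024). Their argument *adds* the two required lengths. Lemma B.1 shows that their *maximum* essentially suffices, which is what makes an exact threshold possible.

Our comparison across time scales is in the spirit of Halpern (1967) and Ji et al. (2020). The oscillation of large-step GD on a mirror-image pair appears in Wu et al. (2023), where it is transient for the logistic loss. Theorem 3.2 makes it recur at infinitely many scales.

## B Proofs for Section 3

### B.1 Directional Analysis (Proof of Theorem 3.1)

Let $Q_t=\sum_i\|x_{t,i}\|^2$. We start with a deterministic estimate.

**Lemma B.1.** *Suppose that Assumption 3.1 holds. Let $T\ge3$ and $H\ge\ln T$, and assume $\eta Q_t\le2H$ for all $t<T$. Put $S=H+\ln H+1$. Then, for all $t\le T$,*
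$$\|w_T-S\hat w\|^2\le\|w_t-S\hat w\|^2+2\eta nK. \tag{1}$$
*Moreover, $\|w_T\|$ and the total weight of the first $T$ stages are $O(H)$.*

*Proof.* Consider one step, with samples $x_i$, margins $z_i$, and $g_i=g(z_i)$. Cauchy–Schwarz gives $\eta\|\sum_ig_ix_i\|^2\le2H\sum_ig_i^2$. Since $x_i^\top\hat w\ge1$, the step increases $\|w-S\hat w\|^2$ by at most
$$2\eta\sum_i g_i\,(z_i+Hg_i-S).$$
If $z_i\le\ln H$, the $i$-th summand is negative. Otherwise $Hg_i\le1$, so the summand is at most $e^{-z_i}(z_i-H)_+\le e^{-H}\le1/T$. Summing over at most $KT$ steps proves (1).

Taking $t=0$ gives $\|w_T\|=O(H)$. The total weight is at most $\hat w^\top(w_T-w_0)=O(H)$. ∎

**Step 1: The largest batch.** For $\tau<c<c'$, Markov's inequality applied to $e^{Q_t/c}$ gives $\mathbb P(Q_t>c'\ln t)=O(t^{-c'/c})$. By Borel–Cantelli, $\limsup_t Q_t/\ln t\le\tau$ almost surely. Hence Lemma B.1 applies with
$$H=\max\Big\{\Lambda\ln T,\ \frac\eta2\max_{t<T}Q_t\Big\},\qquad S=(\Lambda+o(1))\ln T.$$
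In particular, $w_t/\ln t$ is bounded.

**Step 2: Nearly feasible iterates.** Divide $[T,2T)$ into windows of $\lceil\ln^2T\rceil$ stages, discarding the remainder. The total weight is $O(\ln T)$, so some window has weight $O(\ln^3T/T)$. Let $t^*=t^*(T)$ be its first stage.

Every sample in this window has weight $O(\ln^3T/T)$, and therefore has margin at least $(1-o(1))\ln T$ when it is used. Sample norms are $O(\sqrt{\ln T})$, so these margins change by $o(1)$ during the window. Thus
$$x^\top w_{t^*}\ge(1-o(1))\ln T\quad\text{for every sample $x$ in the window.} \tag{2}$$

Take an open ball with rational center and radius that meets $\mathcal X$. It has positive probability under some task. Under either ordering, the probability that the $\lceil\ln^2(t/2)\rceil$ stages starting at $t$ all miss the ball is $e^{-\Omega(\ln^2t)}$, which is summable in $t$. So, almost surely, each such ball contains a sample from our window for all large $T$.

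By (2), every limit point $u$ of $w_{t^*}/\ln t^*$ lies in $\mathcal C$. Consequently $\hat w^\top u\ge\|\hat w\|^2$.

**Step 3: Comparing two time scales.** Let $E=\limsup_t\|w_t/\ln t-\Lambda\hat w\|<\infty$, and choose $T_j\to\infty$ along which this value is attained. Fix $\rho\in(0,1)$ and put $t_j=t^*(\lceil T_j^\rho\rceil)$. Pass to a subsequence with $w_{t_j}/\ln t_j\to u$.

Apply (1) between $t_j$ and $T_j$, divide by $\ln^2T_j$, and take the limit:
$$\begin{aligned}E^2&\le\|\rho u-\Lambda\hat w\|^2=\|\rho(u-\Lambda\hat w)-(1-\rho)\Lambda\hat w\|^2\\&\le\rho^2E^2+2\rho(1-\rho)\Lambda(\Lambda-1)\|\hat w\|^2+(1-\rho)^2\Lambda^2\|\hat w\|^2 .\end{aligned}$$
The last line uses $\|u-\Lambda\hat w\|\le E$ and Step 2. Subtract $\rho^2E^2$, divide by $1-\rho$, and let $\rho\uparrow1$. This gives $E^2\le\Lambda(\Lambda-1)\|\hat w\|^2$.

The ball of radius $\sqrt{\Lambda(\Lambda-1)}\|\hat w\|$ about $\Lambda\hat w$ excludes the origin. Its points make an acute angle with $\hat w$ whose squared sine is at most $1-1/\Lambda$. This proves the cosine bound. ∎

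### B.2 The Matching Construction (Proof of Theorem 3.2)

Here $\Lambda=\eta\tau/2>1$. Fix $q>1$ with $q^3<\Lambda$, and an integer $N\ge1$. Put $\beta=(1-1/q)/3$, and choose $\delta>0$ with
$$4\delta^2N^2nq^{N/2}\le\beta. \tag{3}$$
We work in $\mathbb R^{N+2}$ with basis $e_1,e_2,f_1,\dots,f_N$, and write $w=(a,b,v_1,\dots,v_N)$. Let $\mu=qe_1+Le_2$, where $L>0$ is determined by $\|\mu\|^2=\Lambda/q$.

- **Task 0** is the law of $e_1+\sum_j\xi_jf_j$. The $\xi_j$ are independent, and $\xi_j$ has density proportional to $y^{\theta_j-1}$ on $(0,\delta]$, where $\theta_j=\eta^2\tau q^{j-1}/8$.
- **Task 1** is built from a rapidly increasing sequence $(s_k)$ chosen below. For each *level* $k\ge1$ and each $1\le j\le N$, it has two atoms of *type* $(k,j)$,
$$\mu\pm\sqrt{\tau q^{j-1}s_k}\,f_j,\qquad\text{each with probability }e^{-q^{j-1}s_k}.$$
The remaining mass is at $\mu$.

The vector $e_1$ lies in both $\mathcal C$ and $\mathcal X$, so $\hat w=e_1$. We will have $s_k\ge2^k$. The series $\sum_{k,j}\exp\big((\tau/c-1)q^{j-1}s_k\big)$ then converges exactly when $c>\tau$, so the tail parameter is $\tau$.

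Let $A$ and $B$ be the cumulative weights of tasks $0$ and $1$, and let $h=\mu^\top w$. Then
$$a=A+qB,\qquad b=LB,\qquad h=qA+\|\mu\|^2B.$$
These quantities are nondecreasing. Since $\|\mu\|^2\ge q^2$,
$$qa\le h\le\|\mu\|^2a/q. \tag{4}$$
We write $a(t)$, $h(t)$, and so on for the values at the start of stage $t$.

#### B.2.1 Behavior Between Bursts

A *truncated problem* keeps finitely many levels and moves the mass of the others to $\mu$.

**Lemma B.2.** *In every truncated problem, almost surely,*
$$\frac{v_j(t)}{\sqrt{2\theta_j\ln t}}\to1\quad(1\le j\le N),\qquad \ln t-o(\sqrt{\ln t})\le a(t)\le(1+o(1))\ln t.$$

*Proof.* The inputs are bounded, so Theorem 3.1 gives $w_t/\ln t\to e_1$. This proves the upper bound on $a$. It also shows that the weights at stage $t$ are $t^{-1+o(1)}$ for task $0$ and $t^{-q+o(1)}$ for task $1$.

Fix $j$ and define
$$\phi(v)=\frac{\mathbb E[\xi_je^{-v\xi_j}]}{\mathbb E[e^{-v\xi_j}]},\qquad\Psi(v)=\int_0^v\frac{du}{\phi(u)}.$$
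The function $\phi$ is positive, and $-\phi'\in[0,\delta^2]$ because it is the variance of a tilted law of $\xi_j$. The gamma integral gives $\phi(v)\sim\theta_j/v$ as $v\to+\infty$. Hence $\Psi$ is increasing, $\Psi(v)\sim v^2/(2\theta_j)$ as $v\to+\infty$, and $|\Psi'|+|\Psi''|=O(1+v^2)$ on $\mathbb R$.

A task-$1$ stage changes $\Psi(v_j)-a$ by at most $t^{-q+o(1)}$. By Taylor expansion and $g(z)=e^{-z}+O(e^{-2z})$, a task-$0$ stage changes it by
$$Y_t=\eta K\sum_{i=1}^ne^{-x_{t,i}^\top w_t}\Big(\frac{f_j^\top x_{t,i}}{\phi(v_j(t))}-1\Big),$$
up to an error of at most $t^{-2+o(1)}$. Set $Y_t=0$ at task-$1$ stages.

The coordinates $\xi_l$ are independent, so the definition of $\phi$ gives $Y_t$ conditional mean zero. Also, $|Y_t|$ is bounded by a function of $w_t$ of size $t^{-1+o(1)}$. The conditional variances are therefore summable almost surely, and the martingale $\sum_tY_t$ converges. Thus $\Psi(v_j)-a$ converges. It follows that $\Psi(v_j(t))\sim\ln t$, which proves the first claim.

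Now fix $\epsilon>0$. For large $t$, a positive fraction of the stages in $[t/2,t)$ contain a task-$0$ sample with all $\xi_j\le\epsilon$. Such a sample has initial margin at most $a(t)+C\epsilon\sqrt{\ln t}$, where $C$ does not depend on $\epsilon$. The total weight is $O(\ln t)$, so
$$t\exp\big(-a(t)-C\epsilon\sqrt{\ln t}\big)=O(\ln t).$$
Since $\epsilon$ is arbitrary, the lower bound on $a$ follows. ∎

#### B.2.2 Choice of the Levels

When considering level $k$, we abbreviate
$$s=s_k,\quad\sigma_j=q^{j-1}s,\quad r_j=\sqrt{\tau\sigma_j},\quad t_0=\lceil e^s/s\rceil,\quad t_j=\lceil s^2e^{\sigma_j}\rceil\quad(1\le j\le N).$$
These choices give $\sqrt{2\theta_js}=\eta r_j/2$ and $\eta r_j^2/2=\Lambda\sigma_j$.

Set $s_0=2N$. Given the earlier levels, choose $s_k\ge2^kq^Ns_{k-1}$ so large that the problem truncated to levels below $k$ satisfies, with probability at least $1-2^{-k}$,
$$s-\frac{\sqrt s}{k}\le a(t_0)\le s+\frac sk,\qquad\Big|v_j(t_0)-\frac{\eta r_j}2\Big|\le\frac{\sqrt s}k\quad(1\le j\le N). \tag{5}$$
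Lemma B.2 makes this possible. The total mass of the atoms is less than one, so task $1$ is well defined.

Order the types lexicographically. Consider the following events in the full problem.

- **(E1)** The inequalities (5) hold.
- **(E2)** For each $j$, no batch before $t_j$ contains an atom of type later than $(k,j)$, or two atoms of type $(k,j)$.
- **(E3)** For each $j$, the signs of the type-$(k,j)$ atoms drawn during $[t_{j-1},t_j)$ change at least $s^{3/2}$ times.

The full and truncated runs can be coupled to agree until an atom of level at least $k$ appears. This happens before $t_0$ with probability $O(1/s)$. Hence (E1) fails with probability $O(2^{-k})$.

Types later than $(k,j)$ have total mass $O(e^{-q\sigma_j})$. A union bound shows that (E2) fails with probability $O(s^2e^{-(q-1)s}+s^2e^{-s})$.

The number of atoms in (E3) has mean $\Theta(s^2)$ and variance $O(s^2)$, and their signs are independent and uniform. By Chebyshev's inequality, (E3) fails with probability $O(s^{-2})$.

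These probabilities are summable in $k$. Almost surely, all three events hold at every sufficiently large level. The rest of the proof is deterministic on these events, with asymptotics as $k\to\infty$.

#### B.2.3 The Bursts

**Lemma B.3.** *For all large $k$, the events (E1)–(E3) imply that $h(t_j)\ge\|\mu\|^2\sigma_j$ for $1\le j\le N$, and that $A(t_N)\le(1+o(1))s$.*

*Proof.* Call $[t_{i-1},t_i)$ *phase $i$*. We use induction on $j$, assuming the bound on $h$ at smaller indices. Then
$$a(t_{i-1})\ge\sigma_i-o(\sqrt s)\qquad(1\le i\le j). \tag{6}$$
For $i=1$, this is (5). For $i>1$, inequality (4) gives $a(t_{i-1})\ge q\sigma_{i-1}=\sigma_i$.

By (4) and (6), $h\ge(q-o(1))\sigma_i$ throughout phase $i\le j$. Call a use of a task-$1$ sample in that phase *negligible* if its margin is at least $(1+q)\sigma_i/2$. Since $\ln t_i=\sigma_i+O(\ln s)$ and sample norms are $O(\sqrt s)$, all negligible uses together move the iterate by $o(1)$.

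*Step 1: Task $0$ has little effect.* Let $V$ be the maximum of $|v_l|$ over all $l$ and all iterates in phases $1,\dots,j$. Every task-$0$ margin in these phases is at least $a-\delta NV$.

In phase $i$, the task-$0$ steps that start with $a\ge\ln t_i+\delta NV$ have total weight at most $\eta nK$. Each other task-$0$ step increases $a$ by its own weight. By (6), these other steps have total weight at most $\delta NV+o(\sqrt s)$. Therefore
$$A(t_j)-A(t_0)\le\delta N^2V+o(\sqrt s). \tag{7}$$

A task-$1$ atom whose $f_l$-coordinate has nonnegative product with $v_l$ has margin at least $h$, unless that coordinate is zero, in which case it does not move $v_l$. So an atom that pushes $v_l$ away from zero is negligible. The other atoms in a step push $v_l$ towards zero, by at most $\eta nr_N$ in total. They leave its absolute value at most $\max\{|v_l|,\eta nr_N\}$. Task $0$ moves $v_l$ by at most $\delta$ times its weight. Hence
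$$V\le\eta nr_N+\delta^2N^2V+o(\sqrt s).$$
By (3), $V\le2\eta nr_N$ for large $k$. Thus (7) is $O(\sqrt s)$. Using (3) again, task $0$ moves each $v_l$ by at most $\beta\eta r_1/2$ during $[t_0,t_j)$.

*Step 2: The pair oscillates.* Suppose, for a contradiction, that $h(t_j)<\|\mu\|^2\sigma_j=\Lambda\sigma_j/q$. The same bound then holds at all earlier steps. We claim that, throughout $[t_0,t_j]$,
$$\Big||v_j|-\frac{\eta r_j}{2}\Big|\le\beta\eta r_j. \tag{8}$$
This holds at $t_0$ by (5). As long as it holds, (E2) leaves three kinds of task-$1$ atoms that can change $v_j$.

1. An atom of an earlier level has margin $h-o(s)$, because $s_{k-1}=o(s)$. It is negligible.
2. A type-$(k,j)$ atom with the same sign as $v_j$ is negligible.
3. A type-$(k,j)$ atom with the opposite sign has margin at most
$$\frac{\Lambda\sigma_j}q-(1-2\beta)\frac{\eta r_j^2}2=-\beta\Lambda\sigma_j.$$
It moves $v_j$ across zero by $\eta r_j(1-O(e^{-\beta s}))$. Call this a *flip*.

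By (E2), a step contains at most one flip. Every flip adds at least $\eta/2$ to $B$, and $B\le h/\|\mu\|^2<\sigma_j$. So there are $O(s)$ flips, and their deviations from the exact length $\eta r_j$ sum to $o(1)$.

Exact flips exchange the two values $\pm\eta r_j/2$. Including the initial error and the effect of task $0$, the distance from $v_j$ to the appropriate value after the next step is at most $\beta\eta r_1/2+o(\sqrt s)$. This is less than $\beta\eta r_j$, so (8) follows by induction over the steps.

After a stage containing a type-$(k,j)$ atom, $v_j$ has the sign of that atom. Each sign change in (E3) therefore forces a flip. This gives at least $s^{3/2}$ flips, contradicting the bound $O(s)$.

The induction on $j$ is complete. The bound on $A(t_N)$ follows from (5) and (7). ∎

We now finish the proof of Theorem 3.2. Put $R_N=q^{N-1}-1/q>0$. At stage $t_N$, Lemma B.3 and $q/\|\mu\|^2<1/q$ give, for all large $k$,
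$$\frac BA=\frac{h}{\|\mu\|^2A}-\frac q{\|\mu\|^2}\ge R_N.$$
Consequently, at infinitely many stages,
$$\tan\angle(w_t,\hat w)\ge\frac ba\ge\frac{LR_N}{1+qR_N}.$$
The right side is positive already for $N=1$, which is dimension $3$. As $N\to\infty$, it tends to $L/q$. The corresponding cosine is $q/\|\mu\|=\sqrt{q^3/\Lambda}$. Choosing $q$ close to $1$ and then $N$ large proves the theorem. ∎

## C Proofs for Section 4

We use the following conditional Borel–Cantelli lemma, due to Lévy for indicators (see Freedman, 1973).

**Proposition C.1.** *Let $(X_t)$ be nonnegative, uniformly bounded, and adapted to a filtration $(\mathcal F_t)$. Almost surely, either $\sum_tX_t$ and $\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$ are both finite, or both diverge and the ratio of their partial sums tends to one.*

### C.1 Bias Towards a Single Task (Proof of Theorem 4.1)

Each stage uses one sample $x$, whose margin increases during the stage. If its initial margin is $z$, the stage adds $\omega x$ to the iterate, where
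$$\eta g(z)\le\omega\le\eta Kg(z)\le1/16.$$
Call the stage a *mistake* if $z\le0$. In that case $\omega\ge\eta/2$.

Let $A_t$ and $B_t$ be the cumulative weights of tasks $0$ and $1$ before stage $t$, and let $h_t=\mu^\top w_t$. Then
$$a=A+8B,\qquad b=LB,\qquad h=8A+\|\mu\|^2B,\qquad 8a\le h\le\|\mu\|^2a/8.$$
A task-$1$ sample has margin $h+Zv$. For $v\ne0$, its conditional probability of being a mistake is $\frac12e^{-h/|v|}$. Our main goal is to prove $A_T=o(h_T)$.

**Step 1: Rough bounds.** Almost surely, for all large $T$, every $Z$ drawn before stage $T$ satisfies $|Z|\le2\ln T$. Each of these stages then moves $v$ by at most $\frac18\ln T$. Consider a stage that starts with $|v|\ge\frac18\ln T$.

- A task-$1$ stage with $Zv\le0$ does not increase $|v|$.
- A task-$0$ stage, or a task-$1$ stage with $|Z|\le8$, increases $|v|$ by at most its increase of $a$.
- Any other stage has margin at least $\ln T$, so it increases $|v|$ by at most $(\ln T)/(8T)$.

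Starting from the last time at which $|v|<\frac18\ln T$, we obtain $|v_t|\le a_T+\frac38\ln T$ for all $t\le T$. Every task-$0$ margin before $T$ is therefore at most $2a_T+\frac38\ln T$.

For large $T$, at least $T/3$ of these stages belong to task $0$. Hence $a_T\ge\frac\eta6T^{5/8}e^{-2a_T}$, which gives
$$a_t\ge0.3\ln t,\qquad h_t\ge2.4\ln t\qquad\text{for all large }t. \tag{9}$$

By (9), the task-$1$ stages with $Zv>0$ move $v$ by a finite total amount. Any other stage that decreases $v$ starts at $v\ge0$. Thus $v_t\ge-\frac18\ln t-O(1)$. It follows that a task-$0$ stage has weight $O(t^{-1/6})$ in general, and weight $O(t^{-15/8})$ when $a_t\ge2\ln t$.

**Step 2: Task $0$ matters only while $v$ is bounded.** Put $V=4\|\mu\|^2+1$. We show that the task-$0$ stages starting with $|v|>V$ have finite total weight. By Step 1, it suffices to consider those with $a_t<2\ln t$.

After such a stage, $h/|v|\le\frac18\ln t$. The next stage is therefore a task-$1$ mistake with conditional probability at least $\frac14t^{-1/8}$.

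For $t\le T$, each of these mistakes starts with $a\le2\ln T+1$ and increases $a$ by at least $4\eta$. So there are $O(\ln T)$ of them. By Proposition C.1, there are $O(T^{1/8}\ln T)$ task-$0$ stages of the kind under consideration up to time $T$. Their weights are $O(t^{-1/6})$, so summing over dyadic intervals of time gives a finite total.

**Step 3: Charging task $0$ to rare mistakes.** Put $U=3V+2$ and define
$$\psi(v)=\big(2V+1-|v-V-1|\big)_+ .$$
This function is $1$-Lipschitz, takes values in $[0,U]$, vanishes for $|v|\ge U$, and has slope $1$ on $[-V,V+1]$.

A task-$0$ stage starting with $|v|\le V$ increases $\psi(v)$ by exactly its weight. By Step 2, the other task-$0$ stages have finite total effect. Therefore
$$A_T\le O(1)+\sum_{t<T}X_t,$$
where $X_t=(\psi(v_t)-\psi(v_{t+1}))_+$ at task-$1$ stages and $X_t=0$ otherwise. Note that $X_t=0$ unless $|v_t|\le U$.

At a task-$1$ stage, put $r=h_t/\max\{|v_t|,2.2\}$. Then
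$$g(h_t+Zv_t)\le e^{-2.2(r-|Z|)_+}.$$
Also, $X_t\le\min\{U,|Z|g\}\le\sqrt{U|Z|g}$, where $g=g(h_t+Zv_t)$. Given the past and the current task, the expectation of $X_t$ is at most
$$\sqrt U\int_0^\infty\sqrt y\,e^{-y-1.1(r-y)_+}\,dy\le C\sqrt{1+r}\,e^{-r}$$
for a constant $C$.

When $|v_t|<2.2$, inequality (9) gives $r\ge\frac{12}{11}\ln t$ for large $t$, so these expectations are summable. When $|v_t|\ge2.2$, the quantity $e^{-r}/2$ is exactly the conditional probability of a mistake.

Call a task-$1$ mistake a *kick* if it starts with $2.2\le|v|\le U$. Let $\nu_T$ be the number of kicks before $T$. Apply Proposition C.1 to $X_t$ and to the indicators of kicks. Since $r\le h_T$ for $t<T$, we obtain
$$A_T=O\big(\sqrt{h_T}\,(1+\nu_T)\big). \tag{10}$$

**Step 4: There are few kicks.** Fix $\epsilon>0$. Call a task-$1$ stage *$\epsilon$-far* if it starts with $|v|>\epsilon h$. This is decided before $Z$ is drawn. The values of $Z\operatorname{sign}(v)$ at these stages therefore form an initial segment of an i.i.d. Laplace sequence.

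Each value below $-1/\epsilon$ causes a mistake and adds at least $\eta/2$ to $B$. The strong law of large numbers gives
$$\sum_{t<T:\ t\text{ is }\epsilon\text{-far}}(1+|Z_t|)=O(1+B_T). \tag{11}$$

Now take $\epsilon=\eta/(16U)$, and let $R>U/\epsilon$. A kick starting with $h\in[R,2R)$ has $|Z|\ge R/U$. It therefore ends with
$$|v|\ge\frac{\eta R}{2U}-U\ge4\epsilon R.$$
Before another kick can start in the same range of $h$, the value of $|v|$ must fall below $2\epsilon R$. Until it does, every stage belongs to task $0$ or is $\epsilon$-far. These two kinds of stages must thus move $v$ by at least $2\epsilon R$ between the two kicks.

By (11), their total movement before any time $T$ with $h_T<2R$ is at most $A_T+O(1+B_T)=O(R)$. So the number of kicks starting with $h\in[R,2R)$ is bounded uniformly in $R$. Only finitely many kicks start in a bounded range of $h$, by (9). Summing over dyadic ranges gives $\nu_T=O(\ln h_T)$.

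**Step 5: Conclusion.** By (10),
$$A_T=O\big(\sqrt{h_T}\ln h_T\big)=o(h_T).$$
Hence $A_T/B_T\to0$ and $b_T/a_T\to L/8$. Since $\cos\angle(w,\hat w)\le a/\sqrt{a^2+b^2}$, the first assertion follows.

For the second assertion, apply Lemma B.1 with $H=O(\ln^2T)$ to get $B_T=O(\ln^2T)$. By (11), almost surely, for every rational $\epsilon>0$ there are $O(\ln^2T)$ stages before $T$ that are $\epsilon$-far.

Suppose that $t$ is large and $|v_t|>2\epsilon h_t$. If stage $t$ belongs to task $1$, it is $\epsilon$-far. Otherwise it changes $v$ and $h$ by $O(1)$, so stage $t+1$ is $\epsilon$-far with conditional probability at least $1/2$. By Proposition C.1, there are $O(\ln^2T)$ such times $t\le T$.

At all other large times, $|v_t|\le2\epsilon\|\mu\|\,\|w_t\|$, while $(a_t,b_t,0)$ converges in direction to $\mu$. Taking $\epsilon$ small enough proves the second assertion. ∎
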